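\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inv}{inv}

\begin{document}

\title{A Szeg\H{o} Limit Theorem for the Lyapunov Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Conditional variance, conformal radius, graphical models, Lyapunov equation, Markov property}
\subjclass{62H22, 15A24, 30H10, 47B35}

\begin{abstract}
In an acyclic linear additive noise model, the variance of a variable given its predecessors is its noise variance. We ask what this conditional variance is when the covariance matrix solves the Lyapunov equation. We find its exact asymptotics for all acyclic models with a banded Toeplitz drift matrix and independent noise of equal volatility. At node $d$ it is asymptotic to an explicit constant times $R^{-2d}$, where $R$ is the conformal radius of a planar domain determined by the edge weights. The marginal variance is governed instead by the distance $r$ from the origin to the boundary of the same domain. As a consequence, the Markov property undergoes a phase transition. Up to an explicit threshold on the weights, the steady state is asymptotically Markov along the topological order. Beyond it, the conditional mutual information between node $d$ and its remote predecessors grows like $d\log(R/r)$. This rate is always less than two bits per node, and the bound is sharp.
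\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a stable $d\times d$ matrix and let $C$ be positive definite. The diffusion
\[
\mathrm{d}X(t)=MX(t)\dd t+C^{1/2}\dd B(t),
\]
driven by a Brownian motion $B$, has the steady-state distribution $\mathcal N(0,\Sigma)$, where
\begin{equation}\label{eq:lyap}
M\Sigma+\Sigma M^T+C=0.
\end{equation}
We write $X=(X_1,\ldots,X_d)$ for a random vector with this distribution. Graphical models based on \eqref{eq:lyap} were studied by \citet{varando}. \citet{hansen} expanded the entries of $\Sigma$ as sums over treks, and used the expansion to investigate how the \emph{marginal} variances of an acyclic model grow along a topological order.

This paper is about the \emph{conditional} variances
\[
v_d=\Var(X_d\mid X_1,\ldots,X_{d-1}).
\]
Their product is $\det\Sigma$, so they determine the entropy of the steady state. For linear additive noise models they do not depend on the edge weights, a fact used for causal discovery by \citet{chen}. For the Lyapunov equation they do. The trek rule says little about their size, since the determinant involves a great deal of cancellation.

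Our main result, Theorem \ref{thm:main}, concerns the path model of \citet{hansen} and its generalization to edges of any bounded length, with weights of any sign. It states that
\[
v_d\sim \frac{\gamma}{W}\,R^{1-2d},
\]
where $\gamma$ is the volatility, $R$ is the conformal radius of a domain $\Omega$, and $W$ is the geometric mean of an explicit weight on $\partial\Omega$. When $\Omega$ is the unit disc, the right-hand side is the Kolmogorov--Szeg\H{o} prediction error of a stationary sequence, see \citet{grenander}. Otherwise $\Sigma$ is far from a Toeplitz matrix, and its entries grow exponentially.

\citet{boege} showed that the only conditional independencies that a graph entails for the steady state are consequences of marginal independencies. In Theorem \ref{thm:markov} we measure how badly the usual Markov property fails. Up to a threshold, the failure disappears as $d\to\infty$. Beyond the threshold it grows linearly in $d$, at a rate that we compute.

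The growth of marginal variances in feedforward networks is a familiar effect of non-normality, see \citet{trefethen} and \citet{hennequin}. The earlier work closest to ours is, however, in combinatorics and statistical mechanics. \citet{barry} observed that the leading principal minors of the array OEIS A013580 count alternating sign matrices, see also \citet{gessel}. This array reappears in \citet{hansen} as the covariance matrix of one particular path model. By a formula of \citet{bdz}, the determinant for every path model is a partition function of the six-vertex model with domain wall boundary conditions (Proposition \ref{prop:asm}). The free energy of that model was found by \citet{korepin}, and rigorous expansions, finer than ours, are in \citet{bleherfokin} and \citet{bleherliechty}. These works rely on integrability, and among our models they cover only the path. We know of no earlier asymptotics for $v_d$ beyond the threshold when longer edges are present. Our proof does not use integrability, and longer edges produce a factor in $W$ that is absent for the path.

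\subsection{Banded acyclic models}
Fix $q\ge1$, $\gamma>0$ and real weights $\zeta_1,\ldots,\zeta_q$ with $\zeta_q\neq0$. Every edge $i\to i+k$ is given the weight $\zeta_k$, and time is scaled so that the self-loops have weight $-1$. With $S$ the $d\times d$ lower shift matrix, this means that
\begin{equation}\label{eq:model}
M=-p(S),\qquad C=\gamma I,\qquad p(s)=1-\zeta_1s-\cdots-\zeta_qs^q .
\end{equation}
The matrix $M$ is stable for all weights, and $q=1$ is the path model. We assume throughout that
\begin{equation}\label{eq:gcd}
\gcd\{k\mid \zeta_k\ne0\}=1.
\end{equation}
Nothing is lost by this. If the greatest common divisor is $m$, the residue classes modulo $m$ form independent models with polynomial $p(s^{1/m})$.

As $M$ is lower triangular, $\Sigma_{ij}$ does not depend on $d\geq\max\{i,j\}$. Comparing coefficients shows that \eqref{eq:lyap} is equivalent to
\begin{equation}\label{eq:gf}
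\sum_{i,j\ge1}\Sigma_{ij}s^{i-1}t^{j-1}=\frac{\gamma}{(1-st)\,(p(s)+p(t))}.
\end{equation}
Expanding in powers of $1-p(s)$ and $1-p(t)$ gives the trek rule of \citet{hansen} for this model, with $1/(1-st)$ recording the top of the trek.

\subsection{Linear additive noise models}
The linear additive noise model with the same weights is the autoregression $X_i=\sum_k\zeta_kX_{i-k}+\varepsilon_i$, with independent errors of variance $\gamma$. Its generating function is \eqref{eq:gf} with the sum $p(s)+p(t)$ replaced by the product $p(s)p(t)$. For all weights it has $v_d=\gamma$, and it is a Markov chain of order $q$. These are the two properties that we examine for \eqref{eq:model}.

\subsection{Hardy spaces}
Let $\D$ be the open unit disc, $\T$ the unit circle and $\lambda$ the uniform distribution on $\T$. We write $H^1$ and $H^2$ for the Hardy spaces of $\D$. The Hardy space of the bidisc is denoted $\HH$. It is the closed subspace of $L^2(\T^2)$ with orthonormal basis $x^ky^l$, $k,l\geq0$. All norms $\|\cdot\|$ are $L^2$-norms, $[s^n]f$ is the coefficient of $s^n$ in $f$, and $K$ denotes finite constants that do not depend on $n$ or $d$.

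We use standard results on Hardy spaces and conformal maps, for which we refer to \citet{duren} and \citet{pommerenke}. In particular, if $\rho\ge0$ and $\log\rho$ are integrable on $\T$, there is an outer function $Q\in H^2$ with $|Q|^2=\rho$ on $\T$. It satisfies $|Q(0)|^2=\exp\int\log\rho\dd\lambda$, and its polynomial multiples are dense in $H^2$ by Beurling's theorem.

\section{The domain and a Hardy space representation}\label{sec:rep}

Each of the two factors in the denominator of \eqref{eq:gf} defines a positive definite kernel on a region of the plane. The relevant domain comes from intersecting these regions.

\begin{definition}
Let $\Omega$ be the connected component containing $0$ of
\[
\{s\in\mathbb C\mid |s|<1,\ \re p(s)>0\}.
\]
Partition its boundary into
\[
\Gamma_1=\{s\in\partial\Omega\mid \re p(s)>0\},\qquad
\Gamma_2=\{s\in\partial\Omega\mid |s|<1,\ p'(s)\ne0\}
\]
and the set $Z$ of remaining points.
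\end{definition}

Thus $\Gamma_1\subseteq\T$, while $\re p=0$ on the compact set $\Gamma_2\cup Z$. The set $Z$ is finite, because $\re p$ restricts to a non-zero trigonometric polynomial on $\T$.

\begin{lemma}\label{lem:geom}
The domain $\Omega$ is bounded by a rectifiable Jordan curve, and $\Gamma_1\neq\emptyset$. Let $\varphi:\D\to\Omega$ be the conformal map with $\varphi(0)=0$ and $\varphi'(0)>0$.
\begin{enumerate}
\item[(i)] The map $\varphi$ extends to a homeomorphism $\overline\D\to\overline\Omega$, and it extends conformally across $A_1=\varphi^{-1}(\Gamma_1)$ and $A_2=\varphi^{-1}(\Gamma_2)$.
\item[(ii)] The derivative $\varphi'$ is an outer function in $H^1$.
\item[(iii)] There is a $\delta>0$ such that $|s-t|\ge\delta$ for all distinct $s,t\in\Gamma_2$ with $p(s)=p(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\T\cup\{s\in\overline\D\mid\re p(s)=0\}$ is a compact semialgebraic curve, hence a finite plane graph of finite length, and $\Omega$ is one of its bounded faces. So $\partial\Omega$ contains a cycle that encloses $\Omega$. By the maximum principle, $|s|<1$ and $\re p(s)>0$ inside this cycle, and the inside therefore equals $\Omega$. If $\Gamma_1$ were empty, $\re p$ would vanish on $\partial\Omega$ and hence at $0$, which it does not.

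Part (i) follows from Carath\'eodory's theorem and the reflection principle, as $\partial\Omega\setminus Z$ consists of regular analytic arcs.

By rectifiability, $\varphi'\in H^1$. It has no zeros in $\D$ and is analytic across $A_1\cup A_2$, so its inner factor is given by a singular measure on the finite set $\varphi^{-1}(Z)$. An atom would make $\varphi'$ decay faster than any power of $1-|z|$ along a radius. This contradicts Koebe's estimate $|\varphi'(z)|\ge\varphi'(0)(1-|z|)/8$, and (ii) follows.

For (iii) it is enough, by compactness, that $p$ is injective on $\overline\Omega$ near each $s_0\in\Gamma_2\cup Z$. In a suitable local coordinate $x$ we have $p=p(s_0)+x^k$, and $\{\re p>0\}$ consists of $k$ disjoint sectors of opening $\pi/k$. By (i), the points of $\overline\Omega$ close to $s_0$ lie in the closure of a single sector, and $x^k$ is injective there.
\end{proof}

\begin{definition}
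The conformal radius of $\Omega$ at $0$ is $R=\varphi'(0)$. The distance from $0$ to $\partial\Omega$ is denoted $r$. We call the model weakly coupled if $\re p\ge0$ on $\T$, and strongly coupled otherwise.
\end{definition}

Under weak coupling, $\Omega=\D$ and $r=R=1$. Under strong coupling, $\Omega\neq\D$, and $\Omega$ is not a disc centered at $0$ since $\Gamma_1\ne\emptyset$. The Schwarz lemma then gives $r<R<1$. For non-negative weights, strong coupling means $\zeta_1+\cdots+\zeta_q>1$, and $r$ is then the positive root of $p$.

To represent the conditional variances we introduce
\[
\psi=\frac{1-p}{1+p},\qquad u=1+\psi=\frac{2}{1+p}.
\]
Both functions are holomorphic near $\overline\Omega$, and $u$ has no zeros. We have $\psi(0)=0$, $u(0)=1$ and
\begin{equation}\label{eq:psi}
1-|\psi|^2=|u|^2\re p,\qquad \psi'=-\tfrac12u^2p'.
\end{equation}
In particular, $\psi$ maps $\Omega\cup\Gamma_1$ into $\D$ and $\Gamma_2\cup Z$ into $\T$. For $F\in\HH$ and $i\geq 1$, let
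\[
\ell_i(F)=[s^{i-1}]\,u(s)F(s,\psi(s)).
\]

\begin{proposition}\label{prop:rep}
The matrix $2\Sigma/\gamma$ is the Gram matrix of the functionals $\ell_i$. For $I\subseteq\{1,\ldots,d-1\}$,
\begin{equation}\label{eq:rep}
\Var(X_d\mid X_I)=\frac\gamma2\max\bigl\{|\ell_d(F)|^2 \bigm| \|F\|\le1,\ \ell_i(F)=0\text{ for }i\in I\bigr\},
\end{equation}
and the maximum is attained by a polynomial.
\end{proposition}

\begin{proof}
The right-hand side of \eqref{eq:gf} equals
\[
\frac\gamma2\,\frac{u(s)u(t)}{(1-st)(1-\psi(s)\psi(t))}
=\frac\gamma2\sum_{k,l\ge0}u(s)s^k\psi(s)^l\;u(t)t^k\psi(t)^l .
\]
Hence $\Sigma_{ij}=\frac\gamma2\sum_{k,l}\ell_i(x^ky^l)\ell_j(x^ky^l)$, where all terms are real and $\ell_i(x^ky^l)=0$ for $k+l\ge i$. So $\ell_i$ is represented by a polynomial in $\HH$. The conditional variance is $\gamma/2$ times the squared distance from $\ell_d$ to the span of $(\ell_i)_{i\in I}$. This distance is the norm of $\ell_d$ on the common kernel of $(\ell_i)_{i\in I}$, and it is attained at a linear combination of the representing polynomials.
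\end{proof}

Lower bounds in \eqref{eq:rep} require test functions. We obtain them by extending functions from the curve $s\mapsto(s,\psi(s))$ to the bidisc. The construction is the classical divided difference device behind the Cauchy--Weil formula. Put $\sigma=\sqrt{\varphi'}\in H^2$.

\begin{lemma}\label{lem:ext}
Let $f$ be holomorphic on $\Omega$ with $\sigma\cdot(f\circ\varphi)\in H^2$, and suppose that
\[
N(f)^2=\int_{\Gamma_1}|f|^2\,|\mathrm ds|+\int_{\Gamma_2}\frac{|f|^2}{|p'|}\,|\mathrm ds|<\infty.
\]
Then $f(s)=F(s,\psi(s))$ on $\Omega$ for some $F\in\HH$ with $\|F\|\le KN(f)$, where $K$ depends only on $p$.
\end{lemma}

\begin{proof}
Since $\varphi'\cdot(f\circ\varphi)\in H^1$, the function $f$ is the Cauchy integral of its boundary values \citep[Chapter 10]{duren}. Write $(p(t)-p(s))/(t-s)=\sum_{k<q}p_k(t)s^k$ with polynomials $p_k$. From $p=2/u-1$ we get
\[
\frac1{t-s}=-\frac{(1+\psi(s))\,u(t)}{2(\psi(t)-\psi(s))}\sum_{k<q}p_k(t)s^k .
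\]
Using this identity on $\Gamma_2$, we find $f(s)=F(s,\psi(s))$ with
\[
F(x,y)=\frac1{2\pi i}\int_{\Gamma_1}\frac{f(t)}{t-x}\dd t
-\frac{1+y}{2}\sum_{k<q}\frac{x^k}{2\pi i}\int_{\Gamma_2}\frac{f(t)u(t)p_k(t)}{\psi(t)-y}\dd t .
\]
The first term is the Cauchy integral of a function on $\T$ of norm at most $N(f)$. The map $\psi:\Gamma_2\to\T$ is at most $q$-to-one. Taking $\psi(t)$ as the variable therefore turns each integral over $\Gamma_2$ into the Cauchy integral of a function on $\T$ with squared norm at most
\[
q\int_{\Gamma_2}\frac{|fup_k|^2}{|\psi'|}\,|\mathrm dt|\le KN(f)^2,
\]
where we used \eqref{eq:psi}. The Cauchy integral is a contraction from $L^2(\T)$ to $H^2$, and the lemma follows.
\end{proof}

\section{Conditional variances}

\subsection{The limit theorem}
Several points of $\Gamma_2$ can share the same value of $p$. The weight in the limit theorem depends on an ordering of such points.

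\begin{definition}\label{dfn:w}
For $z,\xi\in A_2$ write $\xi\succ z$ if
\[
p(\varphi(\xi))=p(\varphi(z))\quad\text{and}\quad|(p\circ\varphi)'(\xi)|<|(p\circ\varphi)'(z)|.
\]
With $s=\varphi(z)$, define
\begin{equation}\label{eq:w}
w(z)=\begin{cases}
2\re p(s), & z\in A_1,\\[4pt]
(1-|s|^2)\,|p'(s)|\displaystyle\prod_{\xi\succ z}\left|\frac{1-\overline{\varphi(\xi)}\,s}{s-\varphi(\xi)}\right|^2, & z\in A_2,
\end{cases}
\end{equation}
and let $W=\exp\int_\T\log w\dd\lambda$.
\end{definition}

We check that $0<W<\infty$. The product in \eqref{eq:w} has fewer than $q$ factors, and each lies in $[1,4/\delta^2]$ by Lemma \ref{lem:geom}(iii). So $w$ is bounded, and $w\ge w_0\circ\varphi$ with $w_0(s)=2\re p(s)+(1-|s|^2)|p'(s)|$. On $\partial\Omega$, the function $w_0$ is continuous and semialgebraic with zero set $Z$. The {\L}ojasiewicz inequality \citep[Section 2.6]{bochnak} gives $w_0(s)\ge c\prod_{t\in Z}|s-t|^L$ for some $c,L>0$. Finally, $\log|\varphi-t|$ is integrable on $\T$, because $\varphi-t$ is a non-zero element of $H^2$.

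\begin{theorem}\label{thm:main}
For the model \eqref{eq:model} with weights satisfying \eqref{eq:gcd},
\begin{equation}\label{eq:main}
\lim_{d\to\infty}R^{2d-1}\,v_d=\frac{\gamma}{W}.
\end{equation}
Consequently, the $d\times d$ solution of the Lyapunov equation satisfies
\[
\log\det\Sigma=d^2\log(1/R)+d\log(\gamma/W)+o(d).
\]
\end{theorem}

We prove the theorem in Section \ref{sec:proof}. It shows that the entropy of the steady state is $O(d)$ under weak coupling, where $W=\exp\int\log(2\re p)\dd\lambda$, and that it has order $d^2$ under strong coupling. The form of \eqref{eq:main} resembles the asymptotics of polynomials orthogonal on a curve \citep[Chapter XVI]{szego}. There the curve and the weight are given, whereas here they have to be found.

\begin{ex}[Path model]\label{ex:path}
Let $p(s)=1-\zeta s$. Changing the sign of every second variable changes the sign of $\zeta$, so we take $\zeta>0$. For $\zeta\le1$, the theorem gives
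\[
v_d\to\frac{\gamma}{1+\sqrt{1-\zeta^2}}.
\]
For $\zeta>1$, put $\alpha=\arccos(1/\zeta)$. Then $\Omega=\{s\in\D\mid\re s<\cos\alpha\}$ and $r=1/\zeta$. The function $\log((e^{i\alpha}-s)/(e^{-i\alpha}-s))$ maps $\Omega$ conformally onto the strip with imaginary parts in $(\alpha,\pi)$. At $0$ it has value $2i\alpha$ and derivative $2i\sin\alpha$. A strip of width $a$ has conformal radius $(2a/\pi)\sin(\pi y/a)$ at distance $y$ from an edge, so
\[
R=\frac{\pi-\alpha}{\pi\sin\alpha}\,\sin\frac{\pi\alpha}{\pi-\alpha}.
\]
The product in \eqref{eq:w} is empty, and both cases of \eqref{eq:w} reduce to $\zeta\,|1-e^{i\alpha}s|\,|1-e^{-i\alpha}s|$. The functions $1-e^{\pm i\alpha}\varphi$ have positive real part and are thus outer. Hence $W=\zeta$, and
\begin{equation}\label{eq:path}
v_d\sim\frac\gamma\zeta\,R^{1-2d}.
\end{equation}
For $\zeta=\gamma=2$ we get $R=4/(3\sqrt3)$. The marginal variance then grows by a factor of about $4$ per node, and the conditional variance by a factor of about $27/16$. Table \ref{tab:path} shows the first values.
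\end{ex}

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
$d$ & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$\Sigma_{dd}$ & 3 & 9 & 29 & 99 & 351 & 1275\\
$\Var(X_d\mid X_{d-1})$ & 2.00 & 3.67 & 7.22 & 16.21 & 41.66 & 118.96\\
$v_d$ & 2.00 & 3.50 & 6.00 & 10.21 & 17.33 & 29.36\\
Approximation \eqref{eq:path} & 2.19 & 3.70 & 6.24 & 10.53 & 17.78 & 30.00\\
$\det\Sigma$ & 2 & 7 & 42 & 429 & 7436 & 218348
\end{tabular}
\medskip
\caption{Variances and determinants for the path model with $\zeta=\gamma=2$.\label{tab:path}}
\end{table}

The last row of the table counts alternating sign matrices, as noted by \citet{barry}. These are square matrices with entries in $\{0,\pm1\}$ whose non-zero entries alternate in sign and sum to $1$ along every row and column. The inversion number of such a matrix is $\inv(A)=\sum_{i<k,\,l<j}A_{ij}A_{kl}$. The following reformulation of a result of \citet{bdz} explains the link for every edge weight. It is not used in our proofs.

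\begin{proposition}\label{prop:asm}
For the path model,
\[
\det\Sigma=\Bigl(\frac\gamma2\Bigr)^d\sum_A\Bigl(\frac\zeta2\Bigr)^{2\inv(A)},
\]
where the sum is over all $d\times d$ alternating sign matrices.
\end{proposition}

\begin{proof}
Let $x=\zeta^2/4$, and let $\omega\in\mathbb C$ solve $x(1-\omega)^2=-\omega$. Proposition 1 of \citet{bdz}, with both of its weights equal to $x$, states that
\[
\sum_Ax^{\inv(A)}=\det\left((1-\omega)\delta_{ij}+\omega x^i\binom{i+j}{i}\right)_{0\le i,j<d}.
\]
The entries have the generating function
\[
\frac{1-\omega}{1-st}+\frac{\omega}{1-xs-t}=\frac{(1-(1-\omega)xs)\,(1-(1-\omega)t)}{(1-st)(1-xs-t)}.
\]
The factors in the numerator act as unitriangular matrices and can be dropped. The substitution $(s,t)\mapsto(2s/\zeta,\zeta t/2)$ is a diagonal similarity, and it turns what remains into $2/\gamma$ times \eqref{eq:gf}.
\end{proof}

In six-vertex terminology the anisotropy parameter is $\Delta=1/\zeta$. The threshold $\zeta=1$ is thus the transition between the ferroelectric and disordered phases, and $R$ reproduces the free energy of \citet{korepin} for these weights.

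\begin{ex}[Edges of length two]
Let $q=2$ and $0<\zeta_1<\zeta_2-1$. Then $p(\pm1)<0$, so $p$ has one simple root in $(-1,0)$ and one in $(0,1)$. Both belong to $\Gamma_2$, and $p$ maps two disjoint arcs of $\Gamma_2$ onto the same segment of the imaginary axis. By Lemma \ref{lem:sheets} below, the product in \eqref{eq:w} exceeds $1$ on a set of positive measure. It thus affects the limit for an open set of weights.
\end{ex}

\subsection{A phase transition for the Markov property}
For $0\le k<d$, let $v_{d,k}=\Var(X_d\mid X_{d-k},\ldots,X_{d-1})$, so that $v_{d,0}=\Sigma_{dd}$. The parents of node $d$ are among the $q$ preceding nodes. Given these $q$ variables, the conditional mutual information between $X_d$ and $(X_1,\ldots,X_{d-q-1})$ is
\[
I_d=\frac12\log\frac{v_{d,q}}{v_d}.
\]
For the linear additive noise model, $I_d=0$.

\begin{theorem}\label{thm:markov}
For every fixed $k\ge0$,
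\begin{equation}\label{eq:finite}
\lim_{d\to\infty}v_{d,k}^{1/d}=r^{-2}.
\end{equation}
Under weak coupling, $I_d\to0$. Under strong coupling,
\[
\lim_{d\to\infty}\frac{I_d}{d}=\log\frac Rr\in(0,\log4).
\]
The supremum of this limit over all models \eqref{eq:model} is $\log4$.
\end{theorem}

\begin{proof}
The function \eqref{eq:gf} is holomorphic for $|s|,|t|<r$. Cauchy's estimates and $v_{d,k}\le\Sigma_{dd}$ give the upper bound in \eqref{eq:finite}.

For the lower bound, let $\varepsilon>0$. Since $\partial\Omega$ is a Jordan curve, there are distinct points $s_0,\ldots,s_k\notin\overline\Omega$ with $|s_j|<r+\varepsilon$ and $p'(s_j)\neq0$. Solve the Vandermonde system $\sum_jc_js_j^i=\delta_{i0}$, $0\le i\le k$, and put
\[
f(s)=\sum_{j=0}^kc_js_j^{d-1}\frac{p'(s)}{p'(s_j)(1-s/s_j)}.
\]
For $d\ge k+q$ we have $[s^{d-1-i}]f=\delta_{i0}$ for $0\le i\le k$. Moreover, $N(f/u)\le K(r+\varepsilon)^d$. Extending $f/u$ by Lemma \ref{lem:ext} and inserting the result in \eqref{eq:rep} gives $v_{d,k}\ge K^{-1}(r+\varepsilon)^{-2d}$. This proves \eqref{eq:finite}.

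Suppose that the coupling is weak. By the Fej\'er--Riesz theorem, $2\re p=|a|^2$ on $\T$ for a real polynomial $a(s)=a_0+\cdots+a_qs^q$ without zeros in $\D$, and then $a_0^2=W$. For $d>q$, Proposition \ref{prop:rep} and \eqref{eq:psi} give
\begin{align*}
\Var\Bigl(\sum_{j=0}^qa_jX_{d-j}\Bigr)
&=\frac\gamma2\sum_{m,l\geq 0}\bigl([s^{d-1}]\,s^m a u\psi^l\bigr)^2\\
&\le\frac\gamma2\sum_{l\geq 0}\|au\psi^l\|^2
=\frac\gamma2\int\frac{|au|^2}{1-|\psi|^2}\dd\lambda=\gamma .
\end{align*}
Therefore $v_d\le v_{d,q}\le\gamma/W$, and $I_d\to0$ by Theorem \ref{thm:main}.

Under strong coupling, the limit of $I_d/d$ follows from \eqref{eq:main} and \eqref{eq:finite}. We have seen that $r<R$. Koebe's one-quarter theorem gives $R\le4r$, and the inequality is strict because $\Omega$ is bounded.

To prove sharpness, let $E$ be the image of $\{|z|\le1-\varepsilon\}$ under the univalent map $z\mapsto cz/(1-z)^2$. Take $c>0$ so small that $E$ and the point $-c/4\notin E$ lie in $\D$. By Runge's theorem, some polynomial is close to $1$ on $E$ and close to $-1$ at $-c/4$. As $E$ is symmetric about the real axis, we may replace its coefficients by their real parts. After a small perturbation we obtain a polynomial $p$ with $p(0)=1$ and $\zeta_1\ne0$, such that $E\subseteq\Omega$ and $p(-c/4)<0$. Then $R\ge c(1-\varepsilon)$ and $r\le c/4$, so $R/r\geq4(1-\varepsilon)$.
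\end{proof}

Under strong coupling, conditioning on the parents, or on any fixed number of immediate predecessors, thus leaves the exponential growth rate of the variance unchanged. Conditioning on all predecessors leaves only a fraction $(r/R)^{2d+o(d)}$ of the variance unexplained.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We first move the extremal problem \eqref{eq:rep} to the unit disc. Let $\eta=\psi\circ\varphi$, and for $F\in\HH$ write $JF(z)=F(\varphi(z),\eta(z))$. Since $u(0)=1$ and $\varphi(z)=Rz+O(z^2)$, Proposition \ref{prop:rep} gives
\begin{equation}\label{eq:V}
v_{n+1}=\frac\gamma2R^{-2n}V_n,\qquad
V_n=\max\bigl\{|[z^n]JF|^2\bigm|\|F\|\le1,\ JF=O(z^n)\bigr\}.
\end{equation}
We will construct rapidly oscillating functions $F_n\in\HH$ whose norms can be computed asymptotically. They serve as dual test functions for an upper bound on $V_n$ and, after a correction, as competitors for a lower bound. The construction takes three lemmas.

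By \eqref{eq:psi}, $\xi\succ z$ holds if and only if $\eta(\xi)=\eta(z)$ and $|\eta'(\xi)|<|\eta'(z)|$.

\begin{lemma}\label{lem:sheets}
There is an open set $Y\subset\T$ with countable complement such that the following holds for each component $I$ of $Y$. The set $A_2\cap\eta^{-1}(I)$ is a union of at most $q$ disjoint arcs, called sheets. Each is mapped onto $I$ by $\eta$ as an orientation preserving diffeomorphism. The relation $\succ$ orders the sheets totally, in the same way above every point of $I$.
\end{lemma}

\begin{proof}
The function $\eta$ is analytic across $A_2$ with $\eta'\neq0$ there, and $|\eta|<1$ in $\D$. So $\eta:A_2\to\T$ is an orientation preserving local diffeomorphism, and it is at most $q$-to-one. Since $\Gamma_2\cup Z$ is compact, it is a covering map, possibly with no sheets, above each arc of $\T\setminus(\psi(Z)\cup\{1\})$. Let $z_1,\ldots,z_m$ be its real analytic sections above such an arc. It is enough to show that $|\eta'(z_i)|-|\eta'(z_j)|$ does not vanish identically for $i\neq j$. Its zeros then form a discrete subset of the arc, and we remove them.

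Suppose that it does vanish identically. Then $\arg z_i$ and $\arg z_j$ have the same derivative, so $z_j=cz_i$ for a constant $c\in\T\setminus\{1\}$. By analytic continuation, $\eta(cz)=\eta(z)$ on $\D$. The homeomorphism $\tau(s)=\varphi(c\varphi^{-1}(s))$ of $\overline\Omega$ thus preserves $p$. It therefore maps $\Gamma_1$ to itself and is analytic across $\Gamma_1$. Taking complex conjugates on $\Gamma_1\subseteq\T$ gives the second of the identities
\[
p(\tau(s))=p(s),\qquad p(1/\tau(s))=p(1/s).
\]
The first shows that $\tau$ is an algebraic function, and both identities persist on all its branches. On every branch, the first gives $|\tau(s)|\le K|s|$ for $|s|\ge1$, and $|\tau(s)|\le K$ for $|s|\le1$. The second gives $|\tau(s)|\le K|s|$ near $s=0$. Hence the algebraic function $\tau(s)/s$ is bounded on all branches, and so it is constant, equal to $\tau'(0)=c$. Then $p(cs)=p(s)$, and \eqref{eq:gcd} forces $c=1$, a contradiction.
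\end{proof}

The second lemma is the usual non-stationary phase estimate.

\begin{lemma}\label{lem:phase}
Let $b$ be smooth with compact support in an open interval, let $\alpha$ be a smooth real function on that interval, and let $\kappa\in\mathbb R$. If $\alpha'>\kappa$ on the support of $b$, then
\[
\sum_{k\le\kappa n}\Bigl|\int b(\theta)e^{i(n\alpha(\theta)-k\theta)}\dd\theta\Bigr|=O(1/n).
\]
If $\alpha'<\kappa$, the same holds for the sum over integers $k\ge\kappa n$. The bounds are uniform over $C^2$-bounded families of functions $b$ with support in a fixed compact set on which the strict inequality holds.
\end{lemma}

\begin{proof}
In the range of summation, $|n\alpha'-k|\ge c(n+|k|)$ on the support of $b$, for some $c>0$. Two integrations by parts bound the $k$-th term by $K(n+|k|)^{-2}$.
\end{proof}

Let $\T_0=A_1\cup(A_2\cap\eta^{-1}(Y))$. This is an open subset of $\T$ with countable complement. For $a\in\D$, let $k_a(x)=1/(1-\bar ax)$ be the reproducing kernel of $H^2$. For $z\in\T_0$ define $e_z\in H^2$ by
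\[
e_z=\begin{cases}
(1-|\eta(z)|^2)\,k_{\eta(z)}, & z\in A_1,\\[3pt]
(1-|\varphi(z)|^2)\,k_{\varphi(z)}\,B_z/B_z(\varphi(z)), & z\in A_2,
\end{cases}
\qquad
B_z(x)=\prod_{\xi\succ z}\frac{x-\varphi(\xi)}{1-\overline{\varphi(\xi)}x}.
\]
Up to normalization, the functions $e_z$ in one fibre of $\eta$ form a Takenaka--Malmquist system. We record what we need about them.

For $z\in A_1$ we have $e_z(\eta(z))=1$ and $\langle f,e_z\rangle=\|e_z\|^2f(\eta(z))$ for $f\in H^2$. For $z\in A_2$, the function $e_z$ equals $1$ at $\varphi(z)$ and vanishes at $\varphi(\xi)$ for $\xi\succ z$. By partial fractions it is a linear combination of the kernels at these points. Hence
\begin{equation}\label{eq:pair}
\langle f,e_z\rangle=\|e_z\|^2\Bigl(f(\varphi(z))+\sum_{\xi\succ z}c(z,\xi)f(\varphi(\xi))\Bigr),
\end{equation}
with coefficients $c(z,\xi)$ that are smooth along the sheets. The coefficient of $f(\varphi(z))$ is found by taking $f=e_z$. Applying \eqref{eq:pair} at $\xi$ shows that $e_z\perp e_\xi$ when $\xi\succ z$.

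Define $\rho=\|e_z\|^2|\varphi'|$ on $A_1$ and $\rho=\|e_z\|^2|\eta'|$ on $A_2\cap\T_0$. In the two cases, $\|e_z\|^2$ equals $1-|\eta(z)|^2$ and $(1-|\varphi(z)|^2)/|B_z(\varphi(z))|^2$, respectively. So \eqref{eq:psi} gives
\[
\rho=\tfrac12\,|u\circ\varphi|^2\,|\varphi'|\,w .
\]
Thus $\rho$ and $\log\rho$ are integrable. Let $Q$ be an outer function with $|Q|^2=\rho$. By Lemma \ref{lem:geom}(ii), $|Q(0)|^2=RW/2$. In view of \eqref{eq:V}, the limit \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:goal}
V_n\to|Q(0)|^{-2}.
\end{equation}
As $\log\rho$ is smooth on $\T_0$, so is its conjugate function. Hence $Q$ is smooth and non-zero on $\T_0$, and the same is true of $\sigma$.

For $g\in C_c^\infty(\T_0)$, define
\begin{align*}
U_n^{(1)}(x,y)&=\sum_{z\in A_1:\,\varphi(z)=x}z^ng(z)e_z(y), && x\in\T,\ y\in\overline\D,\\
U_n^{(2)}(x,y)&=\sum_{z\in A_2\cap\T_0:\,\eta(z)=y}z^ng(z)e_z(x), && x\in\overline\D,\ y\in\T.
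\end{align*}
Let $U_n=U_n^{(1)}+U_n^{(2)}$ on $\T^2$, and let $F_n=PU_n$, where $P$ is the orthogonal projection onto $\HH$. Finally, let $\Delta_n=0$ on $A_1$ and
\[
\Delta_n(z)=\sum_{\xi\succ z}\xi^ng(\xi)e_\xi(\varphi(z)),\qquad z\in A_2\cap\T_0.
\]
The support of $g$ meets only finitely many sheets, so all these functions are smooth.

\begin{lemma}\label{lem:packet}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] $\|F_n-U_n\|\to0$ and $\|F_n\|\to\|Qg\|$.
\item[(ii)] The functions $JF_n$ are continuous on $\overline\D$, and $JF_n-z^ng-\Delta_n\to0$ pointwise and boundedly on $\T_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $U_n^{(1)}$ is holomorphic in $y$, the projection only removes its negative frequencies in $x$. As a function of $x=e^{i\theta}$, it is a finite sum of terms $be^{in\alpha}$ with $\alpha'=1/|\varphi'|>0$. Lemma \ref{lem:phase} with $\kappa=0$ shows that $PU_n^{(1)}-U_n^{(1)}\to0$ uniformly on $\T\times\overline\D$. The functions $PU_n^{(1)}$ are continuous on the closed bidisc, and by the maximum principle they are uniformly bounded there. For $|x|<1$ and $|y|\le1$,
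\[
PU_n^{(1)}(x,y)=\int_{A_1}z^n\,\frac{g(z)e_z(y)|\varphi'(z)|}{1-\overline{\varphi(z)}x}\dd\lambda(z)\to0
\]
by the Riemann--Lebesgue lemma. The same statements hold for $U_n^{(2)}$, with the roles of $x$ and $y$ interchanged and with $\eta$ in place of $\varphi$.

For $z\in A_1$ we have $|\varphi(z)|=1>|\eta(z)|$, and $U_n^{(1)}(\varphi(z),\eta(z))=z^ng(z)$. For $z\in A_2\cap\T_0$ we have $|\eta(z)|=1>|\varphi(z)|$, and $U_n^{(2)}(\varphi(z),\eta(z))=z^ng(z)+\Delta_n(z)$, because $e_\xi(\varphi(z))=0$ when $z\succ\xi$. This proves (ii).

A change of variables and the orthogonality within fibres give $\|U_n^{(j)}\|^2=\int_{A_j}|g|^2\rho\dd\lambda$ for $j=1,2$. The inner product $\langle U_n^{(1)},U_n^{(2)}\rangle$ is the integral over $(z,\xi)\in A_1\times A_2$ of $z^n\bar\xi^n$ times a fixed bounded function, so it tends to $0$. This proves (i).
\end{proof}

The purpose of the ordering is the following. Let $\xi\succ z$ move along two sheets with $\eta(\xi)=\eta(z)$. Then
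\begin{equation}\label{eq:speed}
\frac{\mathrm d\arg\xi}{\mathrm d\arg z}=\frac{|\eta'(z)|}{|\eta'(\xi)|}>1.
\end{equation}
So $\Delta_n$ oscillates faster than $z^n$, and it will not disturb the first $n+1$ Taylor coefficients of $JF_n$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the two inequalities in \eqref{eq:goal}.

\emph{Upper bound.} Let $G_n$ be a polynomial that attains the maximum in \eqref{eq:V}. Write $JG_n=z^nh_n$, so that $h_n$ is continuous on $\overline\D$ and $|h_n(0)|^2=V_n$. We apply the inequality $(1-|a|^2)|f(a)|^2\le\|f\|^2$ for $f\in H^2$ to the slices of $G_n$. Since the product in \eqref{eq:w} is bounded, this gives
\begin{align*}
\|Qh_n\|^2&\le\int_{A_1}\|G_n(\varphi(z),\cdot)\|^2|\varphi'|\dd\lambda+K\int_{A_2}\|G_n(\cdot,\eta(z))\|^2|\eta'|\dd\lambda\\
&\le1+Kq .
\end{align*}
Pass to a subsequence along which $V_n$ tends to its upper limit and $Qh_n$ converges weakly in $H^2$ to some $f$. Then $|f(0)|^2=|Q(0)|^2\limsup V_n$.

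Fix $g\in C_c^\infty(\T_0)$. By \eqref{eq:pair} and its counterpart on $A_1$,
\begin{align*}
\langle G_n,F_n\rangle=\langle G_n,U_n\rangle
&=\langle Qh_n,Qg\rangle\\
&\quad+\int_{A_2}\sum_{\xi\succ z}c(z,\xi)\,\xi^nh_n(\xi)\,\overline{z^ng(z)}\,\rho(z)\dd\lambda(z).
\end{align*}
The last integral is a finite sum over pairs of sheets. In each term we use $\xi=e^{i\theta}$ as the variable and write $z=e^{i\alpha(\theta)}$. The term becomes $\langle\xi^nQh_n,be^{in\alpha}\rangle$, where $b$ is smooth, compactly supported and independent of $n$. By \eqref{eq:speed}, $\alpha'<1$. The functions $\xi^nQh_n$ are bounded in $L^2$ and contain only frequencies $k\ge n$. So the term tends to $0$ by Lemma \ref{lem:phase} with $\kappa=1$.

Since $\|G_n\|\le1$, Lemma \ref{lem:packet}(i) now gives $|\langle f,Qg\rangle|\le\|Qg\|$. The functions $Qg$ exhaust $C_c^\infty(\T_0)$, which is dense in $L^2(\T)$. Hence $|f(0)|\le\|f\|\le1$, and $\limsup V_n\le|Q(0)|^{-2}$.

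\emph{Lower bound.} Fix $\varepsilon\in(0,1)$. We choose three functions $h$, $\beta$ and $g$, in that order. By Beurling's theorem there is a polynomial $h$ with $h(0)=1$ and $\|Qh\|\le|Q(0)|+\varepsilon$.

The function $\beta$ takes care of critical points of $p$ on $\partial\Omega$. Let
\[
\beta(y)=\prod_{t\in Z}\Bigl(1-\Bigl(\frac{1+\overline{\psi(t)}\,y}{2}\Bigr)^L\Bigr)^q .
\]
As $L\to\infty$, $\beta\to1$ boundedly on $\overline\D\setminus\psi(Z)$. For all $n$, and all $g\in C_c^\infty(\T_0)$ with $|g|\le|h|$,
\begin{align*}
\|(\beta-1)U_n^{(1)}\|^2&\le\int_{A_1}|h|^2\,\|(\beta-1)e_z\|^2\,|\varphi'|\dd\lambda,\\
\|(\beta-1)U_n^{(2)}\|^2&\le\int_{A_2}|h|^2\,|\beta\circ\eta-1|^2\rho\dd\lambda .
\end{align*}
Both integrands are dominated by a multiple of $\rho$ that does not depend on $L$. We can therefore fix $L$ such that $|\beta(0)|\ge1-\varepsilon$ and $\|(\beta-1)U_n\|\le\varepsilon$ for all such $n$ and $g$.

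The zeros of $p'$ in $\Gamma_2\cup Z$ lie in $Z$ and have order less than $q$, while $\beta\circ\psi$ vanishes to order at least $q$ on $Z$. So $|\beta\circ\psi|^2/|p'|$ is bounded on $\Gamma_2$. For a polynomial $T$, apply Lemma \ref{lem:ext} to the function $f$ with $f\circ\varphi=(\beta\circ\eta)T/\sigma$. As $|\sigma|^2=|\varphi'|$, we obtain $E\in\HH$ with
\begin{equation}\label{eq:corr}
JE=(\beta\circ\eta)\,T/\sigma,\qquad\|E\|\le K_\beta\|T\|,
\end{equation}
where $K_\beta$ does not depend on $T$.

Now choose $g\in C_c^\infty(\T_0)$ with $|g|\le|h|$ and $\|\sigma(g-h)\|\le\varepsilon/K_\beta$, by multiplying $h$ by a cutoff function. Let $T_n$ be the Taylor polynomial of degree $n$ of $\sigma(JF_n-z^nh)\in H^2$. By Lemma \ref{lem:packet}(ii) and dominated convergence,
\[
\sigma(JF_n-z^nh)=z^n\sigma(g-h)+\sigma\Delta_n+o(1)\quad\text{in }L^2(\T).
\]
By \eqref{eq:speed}, $\sigma\Delta_n$ is a finite sum of terms $be^{in\alpha}$ with $\alpha'>1$. Its projection onto the frequencies $k\le n$ tends to $0$ by Lemma \ref{lem:phase}. Hence $\limsup\|T_n\|\le\varepsilon/K_\beta$.

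Let $E_n$ be given by \eqref{eq:corr} with $T=T_n$, and put $G_n=\beta(y)F_n-E_n$. By the definition of $T_n$,
\[
JG_n=(\beta\circ\eta)\,(JF_n-T_n/\sigma)=\beta(0)z^n+O(z^{n+1}).
\]
By Lemma \ref{lem:packet}(i) and our choices,
\[
\limsup\|G_n\|\le\|Qg\|+2\varepsilon\le|Q(0)|+3\varepsilon.
\]
Thus $\liminf V_n\ge(1-\varepsilon)^2/(|Q(0)|+3\varepsilon)^2$, and letting $\varepsilon\to0$ completes the proof of \eqref{eq:goal}.

The formula for the determinant follows from $\det\Sigma=v_1\cdots v_d$ and $\sum_{i\le d}(2i-1)=d^2$.
\end{proof}

\section{Concluding remarks}

For banded acyclic models, one planar domain controls both kinds of variance. The distance $r$ to its boundary gives the growth rate of the marginal variances. Its conformal radius $R$ gives the growth rate of the conditional variances, and $\log(R/r)$ is the rate at which the Markov property fails. Under weak coupling, the difference in conditional independence structure between the Lyapunov equation and an autoregression of order $q$ fades away from the source. Under strong coupling it increases with every node.

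The proof gives no rate of convergence in \eqref{eq:main}. For the path model, lower order terms of $\log\det\Sigma$ are available from the six-vertex literature, and it would be interesting to find them for general $p$. We have also relied on $M$ being both triangular and Toeplitz. We do not know what replaces the conformal radius when there is feedback, or when the weights vary from node to node.

\end{document}
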